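# Detecting the Type of Mismatch in Linear Regression With Permuted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Mismatches between responses and predictors can come from pairwise swaps, rotations within small groups, a shifted column, or a random shuffle. These mechanisms differ in the cycle type of the hidden permutation. We ask when the data can tell them apart. Consider Gaussian linear regression with $k$ mismatches, forming $c_\ell$ cycles of each length $\ell$, and a signal-to-noise ratio (SNR) between $k^{\epsilon}$ and $k^{2-\epsilon}$. We show that the answer is governed by

$$\Delta=\sum_{\ell\ge2}c_\ell^2\left(\frac{\mathrm{SNR}\,\log k}{k^2}\right)^{\ell/2}.$$

If $\Delta\to0$, the data are indistinguishable from randomly shuffled data. If $\Delta\to\infty$, then under mild conditions a polynomial-time test separates the two without knowing the regression parameters. In particular, a mismatch made of cycles of length $\ell\ge3$ becomes recognizable at $\mathrm{SNR}\asymp k^{2-4/\ell}/\log k$. We also determine the minimax rate for estimating $c_\ell$ up to a logarithmic factor.

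## 1 Introduction

When two files are merged, some responses may be attached to the wrong predictors. The problem goes back to the broken samples of DeGroot et al. (1971). In regression it is modeled by an unknown permutation of the responses (Pananjady et al., 2018; Slawski & Ben-David, 2019).

The cycles of this permutation record how the errors arose. Data swapping, a method of disclosure control (Dalenius & Reiss, 1982), typically produces 2-cycles. Confusing the members of a household produces short cycles. Rotating a block of entries by one position produces one long cycle.

Recovering the permutation requires very accurate data. With $n$ observations and an unrestricted permutation, almost exact recovery needs $\mathrm{SNR}\ge n^{2+o(1)}$ and exact recovery needs $\mathrm{SNR}\ge n^{4+o(1)}$ (Lufkin et al., 2024). Merely detecting dependence between two shuffled files is much easier (Bai & Hsing, 2005; Jiao et al., 2025; Gong et al., 2026). Between these tasks, inference on the permutation has concerned the number of mismatches. Slawski et al. (2021) estimate this number, and Ota & Imaizumi (2026) give finite-sample tests for it.

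Our question comes from *Uncertainty Quantification in Linear Regression With Mismatched Data* (Anonymous, n.d.). That paper places a fiducial distribution on permutations, with a penalty that depends only on the number of mismatches. Its simulations arrange the mismatches in a single cycle, whereas its data example shuffles them at random. Are these the same experiment? More generally, what do the data reveal about the arrangement of the mismatches? We know of no earlier treatment of this question.

The closest mathematical work concerns a random permutation of prescribed cycle type. The limiting fluctuations of its fixed-size pattern counts depend only on the proportions of fixed points and 2-cycles (Hamaker & Rhoades, 2022; Féray & Kammoun, 2024). Products of two such permutations have been compared with the uniform law using characters (Gamburd, 2006; Chmutov & Pittel, 2016). We must control all statistics of the data, and one factor in our product is a posterior matching whose law is not conjugation invariant.

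### 1.1 Contributions

- We find the detection boundary for every cycle type, up to constant factors and including its logarithm (Theorem 4.1). Each cycle length $\ell\ge3$ has its own threshold, and the exponents increase to the recovery exponent 2 (Corollary 4.2).
- Below the boundary, every procedure that ignores row order has the same asymptotic behavior as under a random shuffle. This holds in every dimension, and it covers the single cycle.
- We introduce signed loop counts. They give a test attaining the boundary, a lower confidence bound for $c_\ell$, and a nearly minimax estimator (Theorem 4.3).

### 1.2 Problem Definition

Let $(\boldsymbol x_u,\tilde y_u)$, $u=1,\dots,n$, be independent *units* with

$$\tilde y_u=\boldsymbol x_u^T\boldsymbol\beta^*+e_u,\qquad \boldsymbol x_u\sim N(0,\boldsymbol I_p),\quad e_u\sim N(0,\sigma^2),\quad \boldsymbol x_u\perp e_u .$$

We observe the *rows* $(\boldsymbol x_i,y_i)$, where $y_i=\tilde y_{\varphi(i)}$. The unknown, nonrandom permutation $\varphi$ moves exactly $k$ indices. For $\ell\ge2$ it has $c_\ell$ cycles of length $\ell$.

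Let $P_\varphi$ be the law of the rows listed in uniformly random order. It depends on $\varphi$ only through its cycle type. Let $Q$ be the corresponding law when $\varphi$ is a uniformly random permutation of $k$ given indices. Define

$$\mathrm{SNR}=\frac{\|\boldsymbol\beta^*\|_2^2}{\sigma^2},\qquad s=\sqrt{\mathrm{SNR}},\qquad m=s\sqrt{\log k},\qquad \Delta=\sum_{\ell\ge2}c_\ell^2\Big(\frac mk\Big)^{\ell}.$$

We consider arbitrary sequences of models with $k\to\infty$. For a fixed $\epsilon\in(0,1)$, we use two assumptions.

- **(A)** $k^\epsilon\le\mathrm{SNR}\le k^{2-\epsilon}$.
- **(B)** $p$ is fixed and $n^\epsilon\le k\le n/3$.

Table 1 illustrates the idea of our method. In both triples, the absolute response of each row is close to the absolute mean of the next row, cyclically. In a true 3-cycle the signs also match, so the row signs multiply to $+1$. In a triple that closes by coincidence, the product is equally likely to be $+1$ or $-1$.

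Table 1: A true 3-cycle (rows 1–3) and a coincidence (rows 4–6).

| Row | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\boldsymbol x_i^T\boldsymbol\beta^*$ | 1.0 | −4.0 | 7.0 | 2.0 | 5.0 | −8.0 |
| $y_i$ | −4.1 | 6.9 | 1.1 | −5.1 | −7.9 | 2.1 |
| Sign of $y_i\,\boldsymbol x_i^T\boldsymbol\beta^*$ | − | − | + | − | − | − |

### 1.3 Outline

Section 2 collects the facts about characters that we use. Section 3 defines the method, Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

### 1.4 Notation

We write $\mathfrak S_k$ for the symmetric group, TV for total variation distance, and $Z$ for a standard normal variable. Positive constants $c,C$ may change between lines and depend only on $\epsilon$ and on a fixed $\ell$. We say that $P_\varphi$ is contiguous to $Q$ if $Q(A_k)\to0$ implies $P_\varphi(A_k)\to0$ for all events $A_k$.

## 2 Introduction to Characters of the Symmetric Group

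The irreducible orthogonal representations $D_\lambda$ of $\mathfrak S_k$ are indexed by partitions $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ of $k$. Write $\chi_\lambda$ for the character and $f_\lambda$ for the dimension, which is the number of standard tableaux of shape $\lambda$. For a real function $\mu$ on $\mathfrak S_k$, set

$$a_\lambda=\Big\|\sum_\eta\mu(\eta)D_\lambda(\eta)\Big\|_F^2=\sum_{\eta,\eta'}\mu(\eta)\mu(\eta')\chi_\lambda(\eta^{-1}\eta').$$

We use four classical facts (Diaconis, 1988; Macdonald, 1995, Chapter I).

**(F1) Plancherel's formula.** If $u_\varphi$ is the uniform law on the conjugacy class of $\varphi$, then

$$k!\sum_\psi(\mu*u_\varphi)(\psi)^2=\sum_\lambda\chi_\lambda(\varphi)^2\,\frac{a_\lambda}{f_\lambda} .$$

Its use for bounding total variation is due to Diaconis & Shahshahani (1981).

**(F2) Pieri's rule.** Let $\lambda=(k-j,\nu)$, where $\nu$ is a partition of $j$. The induced character

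$$\psi\mapsto\sum_{|A|=j,\ \psi(A)=A}\chi_\nu(\psi|_A)$$

is a sum of irreducible characters, one of which is $\chi_\lambda$.

**(F3) Young's rule and the hook-content formula.** Let $H$ be the stabilizer of a vector with at most $M$ distinct entries. The $H$-fixed subspace of $D_\lambda$ is zero if $\lambda$ has more than $M$ parts. Otherwise its dimension is at most

$$\frac{f_\lambda}{k!}\prod_a\prod_{b=1}^{\lambda_a}(M+b-a).$$

**(F4) Frobenius's formula.** The Schur functions $\mathsf s_\lambda$ are orthonormal for the Hall inner product. The monomials $\prod_\ell\mathsf p_\ell^{q_\ell}$ in the power sums are orthogonal, with squared norms $\prod_\ell\ell^{q_\ell}q_\ell!$. For $\varphi\in\mathfrak S_k$ with $c_\ell$ cycles of length $\ell$, and for any symmetric function $F$ in sufficiently many variables $\zeta_a$,

$$\chi_\lambda(\varphi)=\Big\langle\prod_\ell\mathsf p_\ell^{c_\ell},\mathsf s_\lambda\Big\rangle,\qquad \langle F,\mathsf s_\lambda\rangle=[\zeta^\lambda]\,F(\zeta)\prod_{a<b}\Big(1-\frac{\zeta_b}{\zeta_a}\Big).$$

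Here $[\zeta^\lambda]$ extracts a coefficient.

## 3 Signed Loop Counts for Mismatched Data

We search for cycles using absolute values only, and then use the signs to cancel coincidences. Signed subgraph counts are familiar from testing in random graphs (Bubeck et al., 2016).

### 3.1 Computing the Counts

Put $L=5\sqrt{\log n}$. Fix a length $\ell\ge2$, a tolerance $w$, and a cap $K\ge1$.

1. Choose $(\hat{\boldsymbol\beta},\hat\delta)$ to minimize $\delta$ over the pairs $(\boldsymbol b,\delta)$ for which at least $n/2$ rows satisfy $\big||y_i|-|\boldsymbol x_i^T\boldsymbol b|\big|\le\delta$. Set $\hat t_i=\boldsymbol x_i^T\hat{\boldsymbol\beta}$.

2. Call a set $I$ of $\ell$ rows a *loop* if both of the following hold.
   - The numbers $0$ and $|\hat t_i|$, $i\in I$, are pairwise more than $2L\hat\delta$ apart.
   - There is a cyclic ordering $i_1,\dots,i_\ell$ of $I$ with $\big||y_{i_{q-1}}|-|\hat t_{i_q}|\big|\le w\hat\delta$ for all $q$, where $i_0=i_\ell$.

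3. Let $\omega(z)=\min\{e^{z^2/2},K\}$ and $\omega_I=\prod_{i\in I}\omega(\hat t_i/\|\hat{\boldsymbol\beta}\|_2)$. Compute

$$T_\ell=\sum_{\text{loops }I}\omega_I\prod_{i\in I}\operatorname{sign}(\hat t_iy_i),\qquad V_\ell=\sum_{\text{loops }I}\omega_I^2 .$$

Step 1 is a sign-free version of least median of squares (Rousseeuw, 1984). Almost surely, its minimum is attained at a vertex of the arrangement of hyperplanes $\boldsymbol x_i^T\boldsymbol b\pm y_i=\pm\delta$. We take the lexicographically first optimal vertex. This choice is unaffected by reordering the rows or by changing the sign of any $\boldsymbol x_i$ or $y_i$. For fixed $p$ and $\ell$, all three steps take polynomial time.

### 3.2 Inference With the Counts

The *testing setting* is $w=1$ and $K=n^{\epsilon^2/6}$. The weights favor loops in the tails of the design, where coincidences are rarer. With $\ell_0=\lceil9/\epsilon\rceil$ and $0/0=0$, define

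$$U=\max_{2\le\ell\le\ell_0}\frac{|T_\ell|}{\sqrt{2^\ell V_\ell}} .$$

The test of level $\alpha$ rejects when $U>\sqrt{\ell_0/\alpha}$.

The *counting setting* is $w=L$ and $K=1$. Here we estimate $c_\ell$ by $|T_\ell|$, with lower confidence bound $|T_\ell|-\sqrt{2^\ell V_\ell/\alpha}$. Neither setting uses $\boldsymbol\beta^*$, $\sigma$, or $k$.

## 4 Theoretical Properties

**Theorem 4.1.** *Assume (A).*

*(i) For any $n\ge k$ and any $p$, if $\Delta=O(1)$, then $P_\varphi$ is contiguous to $Q$ and*

$$\mathrm{TV}(P_\varphi,Q)\le\tfrac12\sqrt{e^{C\Delta}-1}+o(1).$$

*(ii) Assume also (B). The test of Section 3.2 rejects with probability at most $\alpha+o(1)$ under $Q$, and under every $\varphi$ with $c_2=\dots=c_{\ell_0}=0$. If $\Delta\to\infty$, it rejects with probability tending to one.*

*Consequently, under (A) and (B), $\mathrm{TV}(P_\varphi,Q)\to0$ if $\Delta\to0$, and $\mathrm{TV}(P_\varphi,Q)\to1$ if and only if $\Delta\to\infty$.*

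The proof is in Appendix B. Part (i) holds even if $\boldsymbol\beta^*$, $\sigma$, and the set of $k$ affected rows are revealed. To prove it, we write the observed matching as the product of $\varphi$ and the true matching. A switching argument bounds the low-order Fourier coefficients of the true matching, and a discretization of the noise controls the others.

**Corollary 4.2.** *Let $\varphi_0$ be a single $k$-cycle.*

*(i) For any $n\ge k$ and any $p$, $\mathrm{TV}(P_{\varphi_0},Q)\to0$ whenever $\mathrm{SNR}\le k^{2-\epsilon}$.*

*(ii) Assume (B), fix $\ell\ge3$, and let $\varphi$ consist of $k/\ell$ cycles of length $\ell$. Then*

$$\mathrm{TV}(P_\varphi,P_{\varphi_0})\to\begin{cases}0&\text{if }\mathrm{SNR}\ll k^{2-4/\ell}/\log k,\\[2pt]1&\text{if }\mathrm{SNR}\gg k^{2-4/\ell}/\log k.\end{cases}$$

Part (i) answers the first question of the introduction. As $k\to\infty$, any interval that ignores row order has the same coverage, up to $o(1)$, under a single cycle as under a random shuffle.

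By part (ii), 3-cycles become visible at SNR of order $k^{2/3}/\log k$, and 4-cycles at $k/\log k$. Swaps are much easier to see. Under (A) and (B), Theorem 4.1 detects them once $c_2\gg k/m$, which allows them to be a vanishing fraction of the mismatches.

**Theorem 4.3.** *Assume (A) and (B), fix $\ell\ge2$, and use the counting setting. Uniformly over permutations that move $k$ indices,*

$$\mathbb P\Big(c_\ell\ge|T_\ell|-\sqrt{2^\ell V_\ell/\alpha}\Big)\ge1-\alpha-o(1),\qquad |T_\ell|-c_\ell=O_P\bigg(\Big(\frac{k^2\log k}{\mathrm{SNR}}\Big)^{\ell/4}\bigg).$$

*Conversely, even when $\boldsymbol\beta^*$, $\sigma$, and $k$ are known, no estimator of $c_\ell$ has error*

$$o_P\bigg(\min\Big\{k,\Big(\frac{k^2}{\mathrm{SNR}\log k}\Big)^{\ell/4}\Big\}\bigg)$$

*uniformly over these permutations.*

The estimator $0$ has error at most $k$. Hence the minimax rate is $\min\{k,(k^2/\mathrm{SNR})^{\ell/4}\}$, up to a factor $(\log k)^{\pm\ell/4}$.

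## 5 Conclusion

Mismatched data reveal the cycle type of the hidden permutation gradually, starting with the shortest cycles. The single quantity $\Delta$ decides whether a mismatch can be reliably distinguished from a random shuffle.

Our results are asymptotic, and we have not studied the finite-sample performance of the test. We have not determined the optimal power when $\Delta$ has a finite positive limit, nor closed the logarithmic gap in Theorem 4.3.

## A Lemmas

In this appendix (A) holds and $k$ is sufficiently large. By rescaling we take $\sigma=1$, so that $t_u=\boldsymbol x_u^T\boldsymbol\beta^*\sim N(0,s^2)$.

The first three lemmas concern a lattice model with $k$ independent units $(t_u,v_u)$. Let $h=(\log k)^{-1/2}$. Given $t_u$, the variable $v_u$ takes the value $v\in h\mathbb Z$ with probability proportional to $e^{-(v-t_u)^2}$.

For $g\in\mathbb Z$, call $[g,g+1)$ *cell* $g$, and let $d_g$ be the number of $t_u$ in it. For a large absolute constant $C_0$, define $z_0>0$ by $ke^{-z_0^2/2}=C_0s\log k$. By (A), $z_0\asymp\sqrt{\log k}$. A cell is *central* if it meets $[-sz_0,sz_0]$, so there are $O(m)$ central cells. Let $E$ be the event that:

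- **(E1)** $|v_u|\le3m$ for all $u$;
- **(E2)** at most $Cm$ of the $t_u$ lie outside the central cells;
- **(E3)** for every central $g$, each of the cells $g\pm1$ contains at least $d_g/4$ units with $|v_u-t_u|\le1$.

**Lemma A.1.** $\mathbb P(E)\to1$.

*Proof.* With probability tending to one, $|t_u|\le2m$ and $|v_u-t_u|\le m$ for all $u$. This gives (E1). The count in (E2) is binomial with mean at most $ke^{-z_0^2/2}/z_0=O(m)$. Since $m\to\infty$, Chebyshev's inequality gives (E2).

A central cell $g$ has probability $q_g\ge C_0\log k/(3k)$. Each neighbor has probability $(1+o(1))q_g$, because $z_0/s\to0$. Uniformly in $t_u$, the probability $\mathbb P(|v_u-t_u|\le1\mid t_u)$ tends to $\mathbb P(|Z|\le\sqrt2)>0.8$. For large $C_0$, Chernoff's bound shows that, with probability $1-O(k^{-2})$, we have $d_g\le2kq_g$ and both counts in (E3) exceed $kq_g/2$. A union bound over $g$ finishes the proof. $\square$

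Let $\bar v_1\le\dots\le\bar v_k$ be the sorted values of the $v_u$. Choose $\eta\in\mathfrak S_k$ uniformly subject to $v_u=\bar v_{\eta(u)}$ for all $u$. Given $(t,\bar v)$, the law of $\eta$ is proportional to

$$W(\eta)=\exp\Big\{-\sum_u(\bar v_{\eta(u)}-t_u)^2\Big\}.$$

Let $\mu(\eta)=W(\eta)\mathbf 1_E/\sum_{\eta'}W(\eta')$ be the restriction of this law to $E$, and define $a_\lambda$ from $\mu$ as in Section 2. The next two lemmas hold for every $(t,\bar v)$. In proving them we may assume $\mu\ne0$, so that (E1) and (E2) hold.

**Lemma A.2.** *For every $j\ge1$,*

$$b_j:=\sum_{|A|=|B|=j}\mu\{\eta:\eta(A)=B\}^2\le\frac{(C(m+j))^j}{j!}.$$

*Proof.* Fix $A$ and $B$. Let $n_g$ be the number of $a\in A$ with $t_a$ in cell $g$, and let $N_g=\sum_{|g'-g|\le2}n_{g'}$. Call a central cell *roomy* if $N_g\le d_g/8$.

Take $\eta$ with $\mu(\eta)>0$ and $\eta(A)=B$, and write $v_u=\bar v_{\eta(u)}$. For each $a\in A$ in a roomy cell $g$, in turn, choose an unused partner $i\notin A$ with $|v_i-t_i|\le1$. Take the partner from cell $g+1$ if $v_a\ge t_a$, and from cell $g-1$ otherwise. At most $N_g$ units of that cell belong to $A$ or are already used. By (E3), there are at least $d_g/8$ choices.

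Exchange the values of $\eta$ at each such $a$ and its partner, and call the result $\eta'$. One exchange multiplies $W$ by $\exp\{-2(t_a-t_i)(v_a-v_i)\}$. Our choice of cell gives

$$(t_a-t_i)(v_a-v_i)=(t_a-t_i)(v_a-t_a)+(t_a-t_i)^2+(t_a-t_i)(t_i-v_i)\le0+4+2 .$$

Hence $W(\eta')\ge e^{-12j}W(\eta)$.

We next count the ways in which a given $\eta'$ can arise. It determines the set of partners, which is $\eta'^{-1}(B)\setminus A$. The mate of each partner lies in one of two cells. So there are at most $2^j\prod_{g\text{ roomy}}n_g!$ possible pairings, and each determines $\eta$. Double counting gives

$$\mu\{\eta(A)=B\}\le(16e^{12})^j\prod_{g\text{ roomy}}\frac{n_g!}{d_g^{n_g}}\le C^j\prod_{g\text{ central}}\binom{d_g}{n_g}^{-1}.\tag{1}$$

For the last step, a central cell that is not roomy has $\binom{d_g}{n_g}\le2^{d_g}\le2^{8N_g}$, and $\sum_gN_g\le5j$.

Finally, $b_j\le\sum_A\max_B\mu\{\eta(A)=B\}$. Group the sets $A$ by their counts in the central cells and by their members outside those cells. By (1), each group contributes at most $C^j$. The number of central cells plus the number of outside units is some $m'\le Cm$. There are at most $\binom{m'+j-1}{j}\le(m'+j)^j/j!$ groups. $\square$

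**Lemma A.3.** *Let $j=k-\lambda_1$ and $M=\lceil7s\log k\rceil$.*

*(i) There is a constant $C_1\ge1$ such that $a_\lambda/f_\lambda\le(C_1(m+j)/k)^j$ for $1\le j\le k/4$.*

*(ii) If $\lambda$ has more than $M$ parts, then $a_\lambda=0$. Otherwise*

$$\frac{a_\lambda}{f_\lambda}\le\frac1{k!}\prod_a\prod_{b=1}^{\lambda_a}(M+b-1).$$

*Proof.* (i) Write $\lambda=(k-j,\nu)$. Evaluate the character in (F2) at $\eta^{-1}\eta'$ and sum against $\mu(\eta)\mu(\eta')$. The result is at least $a_\lambda$, because every $a_{\lambda'}$ is nonnegative. It is at most $f_\nu b_j$, because $|\chi_\nu|\le f_\nu$.

Also, $f_\lambda\ge\binom{k-j}{j}f_\nu$. To see this, place $1,\dots,j$ in the first row of the tableau and fill the lower rows with any $j$ of the remaining numbers. Now use $\binom{k-j}{j}\ge(k/2)^j/j!$ and Lemma A.2.

(ii) By (E1), $\bar v$ has at most $M$ distinct entries. The function $\mu$ is invariant under left multiplication by the stabilizer $H$ of $\bar v$. Thus the range of $\sum_\eta\mu(\eta)D_\lambda(\eta)$ consists of $H$-fixed vectors. This matrix has operator norm at most one, so $a_\lambda$ is at most its rank. Apply (F3). $\square$

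For $\varphi\in\mathfrak S_k$ without fixed points, set $c_1=0$ and

$$\Psi(z)=\sum_{\ell\ge1}\ell z^\ell(c_\ell+1/\ell)^2 .$$

Part (i) of the next lemma follows from the classical character polynomial (see Garsia & Goupil, 2009). Part (ii) applies the same expansion to several parts of $\lambda$ at once.

**Lemma A.4.** *Let $0<z<1/2$.*

*(i) $\sum_\lambda z^{k-\lambda_1}\chi_\lambda(\varphi)^2\le e^{\Psi(z)}$.*

*(ii) Let $\lambda$ have at least $r\ge0$ parts, and put $d=\sum_{a>r}\lambda_a$. Suppose that $\rho_1\ge\dots\ge\rho_r\ge2z$, and that $\gamma_\ell\ge\max\{\sum_{a\le r}\rho_a^{\ell/2},\,2^{-\ell/2}\}$ for $\ell\ge2$. Then*

$$\chi_\lambda(\varphi)^2\,z^d\prod_{a\le r}\rho_a^{\lambda_a}\le e^{3r^2+2\Psi(2z)}\prod_{\ell\ge2}\gamma_\ell^{2c_\ell}.$$

*Proof.* Let $\nu=(\lambda_{r+1},\lambda_{r+2},\dots)$. In (F4), separate $\zeta_1,\dots,\zeta_r$, and let $\mathsf p_\ell$ denote the power sums of the other variables. For $a\le r$ we have $\prod_{b>r}(1-\zeta_b/\zeta_a)=\exp(-\sum_\ell\mathsf p_\ell\zeta_a^{-\ell}/\ell)$. Therefore $\chi_\lambda(\varphi)=\langle G,\mathsf s_\nu\rangle$, where

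$$G=[\zeta_1^{\lambda_1}\cdots\zeta_r^{\lambda_r}]\prod_{a<b\le r}\Big(1-\frac{\zeta_b}{\zeta_a}\Big)\prod_{\ell\ge1}\bigg\{\exp\Big(-\frac{\mathsf p_\ell}{\ell}\sum_{a\le r}\zeta_a^{-\ell}\Big)\Big(\mathsf p_\ell+\sum_{a\le r}\zeta_a^\ell\Big)^{c_\ell}\bigg\}.$$

The function $G$ is homogeneous of degree $d$ and does not depend on $\nu$.

Apply Cauchy's coefficient estimate on the torus $|\zeta_a|^2=\rho_a$, using $|1-\zeta_b/\zeta_a|\le2$ and $\binom{c_\ell}q\le c_\ell^q/q!$. The coefficient of each power-sum monomial in $G$ is then bounded in absolute value by its coefficient in $\Gamma\exp(\sum_\ell\theta_\ell\mathsf p_\ell)$. Here, with $\gamma_1=1$,

$$\Gamma=2^{r(r-1)/2}\prod_{a\le r}\rho_a^{-\lambda_a/2}\prod_\ell\gamma_\ell^{c_\ell},\qquad\theta_\ell=\frac{c_\ell}{\gamma_\ell}+\frac1\ell\sum_{a\le r}\rho_a^{-\ell/2}.$$

Let $F_d$ be the part of degree $d$ of $\exp(\sum_\ell\theta_\ell\mathsf p_\ell)$. The orthogonality relations in (F4) give

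$$\sum_\nu\langle G,\mathsf s_\nu\rangle^2=\|G\|^2\le\Gamma^2\|F_d\|^2,\qquad\sum_{d\ge0}z^d\|F_d\|^2=\exp\Big(\sum_\ell\ell z^\ell\theta_\ell^2\Big).$$

For (i), take $r=1$ and $\rho_1=\gamma_\ell=1$. Then $\Gamma=1$ and $\theta_\ell=c_\ell+1/\ell$, and we sum over $d$.

For (ii), we have $\theta_\ell\le2^{\ell/2}c_\ell+r(2z)^{-\ell/2}/\ell$. Hence $\sum_\ell\ell z^\ell\theta_\ell^2\le2\Psi(2z)+2r^2$. Since $2^{r(r-1)}\le e^{r^2}$, the claim follows. $\square$

The last two lemmas concern the original model and also assume (B). Replacing $\hat{\boldsymbol\beta}$ by $-\hat{\boldsymbol\beta}$ changes neither $|T_\ell|$ nor $V_\ell$. In the analysis we therefore choose its sign so that $\hat{\boldsymbol\beta}^T\boldsymbol\beta^*\ge0$.

**Lemma A.5.** *The following event $\mathcal G$ has probability tending to one:*

$$\tfrac12\le\hat\delta\le2,\qquad\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le\frac1{\log n},\qquad\max_u\max\{|e_u|,\|\boldsymbol x_u\|_2\}\le2\sqrt{\log n}.$$

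*Proof.* The last condition follows from Gaussian tail bounds. Let $F_n(\boldsymbol b,\delta)$ be the fraction of rows satisfying the inequality in Step 1. That inequality says $\min_\pm|y_i\pm\boldsymbol x_i^T\boldsymbol b|\le\delta$, so it defines a VC class of sets.

The matched rows are i.i.d. A proper 3-coloring of each cycle splits the mismatched rows into three groups, each consisting of i.i.d. rows. Applying the uniform bound for VC classes (van der Vaart & Wellner, 1996, Sections 2.6 and 2.14) to these four groups gives $\sup|F_n-\mathbb EF_n|=O_P(n^{-1/2})$.

Suppose $\boldsymbol b^T\boldsymbol\beta^*\ge0$, so that $\|\boldsymbol b+\boldsymbol\beta^*\|_2\ge s$. A matched row has $|y_i+\boldsymbol x_i^T\boldsymbol b|\le\delta$ with probability $O(\delta/s)$. In a mismatched row $\boldsymbol x_i$ and $y_i$ are independent, so the inequality in Step 1 has probability $O(\delta/s)$. Thus, uniformly,

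$$F_n(\boldsymbol b,\delta)=\Big(1-\frac kn\Big)\,\mathbb P\bigg(|Z|\le\frac{\delta}{\sqrt{1+\|\boldsymbol b-\boldsymbol\beta^*\|_2^2}}\bigg)+O(\delta/s)+O_P(n^{-1/2}).$$

Let $q$ solve $(1-k/n)\mathbb P(|Z|\le q)=1/2$. By (B), $0.67<q<1.16$. Put $\tau=s^{-1}+n^{-1/2}$. Taking $\boldsymbol b=\boldsymbol\beta^*$ gives $\hat\delta\le q+O_P(\tau)$. The constraint $F_n(\hat{\boldsymbol\beta},\hat\delta)\ge1/2$ then gives

$$\hat\delta\big/\sqrt{1+\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2^2}\ge q-O_P(\tau).$$

So $\hat\delta=q+o_P(1)$ and $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2^2=O_P(\tau)$. By (A) and (B), $\tau$ is polynomially small in $n$. $\square$

On $\mathcal G$ we have, uniformly in $u$,

$$\hat t_u=t_u+o(1),\qquad|\tilde y_u-\hat t_u|\le L\hat\delta,\qquad\omega(\hat t_u/\|\hat{\boldsymbol\beta}\|_2)=(1+o(1))\,\omega(t_u/s).\tag{2}$$

Fix $\ell$. Call a loop *true* if it is the support of a cycle of $\varphi$, and *false* otherwise. Define

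$$S=\sum_{I\text{ true}}\omega_I,\qquad V'=\sum_{I\text{ false}}\omega_I^2,\qquad\bar\omega=\mathbb E\,\omega(Z).$$

In the counting setting $\bar\omega=1$. In the testing setting, direct integration gives $\bar\omega\asymp\sqrt{\log K}\asymp\sqrt{\log k}$. In both settings $K^2\le k^{\epsilon/3}\le k/m$.

**Lemma A.6.** *Parts (i) and (ii) below hold in both settings.*

*(i) For $z>0$, $\mathbb P(|T_\ell-S|>z\sqrt{2^\ell V'})\le z^{-2}+o(1)$.*

*(ii) $V'=O_P((kw\bar\omega/s)^\ell)$ and $V'\le V_\ell\le V'+K^\ell S$.*

*(iii) In the counting setting, $0\le c_\ell-S=O_P(kL/s)$. In the testing setting, if $c_\ell/K^\ell\to\infty$, then $S\ge c\,c_\ell\bar\omega^\ell$ with probability tending to one.*

*Proof.* Work on $\mathcal G$. Suppose a loop contains both $i$ and $\varphi(i)$, and let $i'$ follow $i$ in its ordering. By (2), $|y_i|$ is within $L\hat\delta$ of both $|\hat t_{\varphi(i)}|$ and $|\hat t_{i'}|$. The separation condition forces $\varphi(i)=i'$. Consequently, loops contain only mismatched rows, and a false loop contains no whole cycle of $\varphi$. By (2) and the separation from zero, a true loop has sign $\prod_{u\in I}\operatorname{sign}(\hat t_u\tilde y_u)=1$.

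(i) Condition on the unordered pairs $\{\pm(\boldsymbol x_u,e_u)\}$. This fixes $\hat{\boldsymbol\beta}$, $\hat\delta$, the event $\mathcal G$, the loops, and their weights. The signs $\xi_u=\operatorname{sign}(t_u)$ remain independent and uniform. The sign of a loop $I$ is a fixed sign times $\prod_{i\in I}\xi_i\xi_{\varphi(i)}$.

The signs of two loops $I,I'$ are therefore orthogonal unless $I\triangle I'$ is a union of cycles of $\varphi$. If $I'$ is false, each cycle in that union meets $I$. At most $\ell$ cycles meet $I$, so each $I$ has at most $2^\ell$ such false loops $I'$. Using $2\omega_I\omega_{I'}\le\omega_I^2+\omega_{I'}^2$, the conditional second moment of $T_\ell-S$ is at most $2^\ell V'$. Apply Markov's inequality.

(ii) The bounds on $V_\ell$ follow from $\omega_I\le K^\ell$. In an ordered false loop, call position $q$ *broken* if $\varphi(i_{q-1})\ne i_q$. In that case $\varphi(i_{q-1})\notin I$, and (2) gives

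$$\big||\tilde y_{\varphi(i_{q-1})}|-|t_{i_q}|\big|\le3w.$$

A false loop has $b\ge1$ broken positions. It is determined by these positions and the rows occupying them, so there are at most $2^\ell k^b$ candidate tuples. For each candidate, the units $i_1,\dots,i_\ell$ and the $b$ units $\varphi(i_{q-1})$ are distinct, hence independent.

For $y\sim N(0,s^2+1)$ and fixed $t$,

$$\mathbb P\big(\big||y|-|t|\big|\le3w\big)\le\frac{Cw}{s}\exp\Big\{-\frac{(|t|-3w)_+^2}{2(s^2+1)}\Big\}\le\frac{Cw}{s\,\omega(t/s)}.$$

The last inequality holds for $|t|\le s\sqrt{2\log K}$ because $(\log n)/s\to0$. It extends to larger $|t|$ by monotonicity.

By (2), we may replace the estimated weights by $\omega(t_u/s)$. In the expected squared weight of a candidate, a broken position then contributes a factor at most $Cw\bar\omega/s$. Any other position contributes at most $\mathbb E\,\omega(Z)^2\le K\bar\omega\le k\bar\omega/s$. Summing over candidates gives $\mathbb E[V'\mathbf 1_{\mathcal G}]\le C(kw\bar\omega/s)^\ell$.

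(iii) Call an $\ell$-cycle of $\varphi$ *separated* if $0$ and its values $|t_u|$ are pairwise more than $5L$ apart. A given cycle fails to be separated with probability $O(L/s)$. In the counting setting, (2) shows that every separated cycle is a loop. This proves the first claim.

In the testing setting, a separated cycle is a loop if all its units have $|e_u|\le1/4$. Let $S'$ be the sum of $\prod_u\omega(t_u/s)$ over such cycles. Then $S\ge S'/2$ on $\mathcal G$. The variable $S'$ is a sum of $c_\ell$ independent terms in $[0,K^\ell]$. Since $\omega(z)e^{-z^2/2}\le1$, each term has mean

$$\mathbb P(|Z|\le1/4)^\ell\,\big\{\bar\omega^\ell-O(\bar\omega^{\ell-1}L/s)\big\}\ge c\,\bar\omega^\ell .$$

Also $\operatorname{Var}S'\le K^\ell\,\mathbb ES'=o((\mathbb ES')^2)$. Chebyshev's inequality completes the proof. $\square$

## B Proof of Theorem 4.1

**Proof of part (i).**

*Reduction to the lattice model.* Reveal $\boldsymbol\beta^*$, $\sigma$, and the $k$ rows on which the permutation acts. The other rows, and the components of the predictors orthogonal to $\boldsymbol\beta^*$, are independent of the remaining data and have the same law under both hypotheses. It therefore suffices to consider $(t_i,\tilde y_{\varphi(i)})_{i\le k}$. Listing the rows in random order amounts to replacing $\varphi$ by a uniformly random conjugate in $\mathfrak S_k$.

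A fine lattice Gaussian plus a continuous Gaussian is nearly Gaussian, a fact also used by Regev (2009). For $a\in\{1,2\}$ and any real $x$, Poisson summation gives

$$h\sqrt{a/\pi}\sum_{v\in h\mathbb Z}e^{-a(v-x)^2}=1+2\sum_{q\ge1}e^{-\pi^2q^2/(ah^2)}\cos(2\pi qx/h)=1+O(k^{-4}).$$

Combine this with the identity

$$(v-t)^2+(y-v)^2=2\Big(v-\frac{t+y}2\Big)^2+\frac{(y-t)^2}2 .$$

It follows that, given $t_u$, the density of $v_u+N(0,1/2)$ is the $N(t_u,1)$ density times $1+O(k^{-4})$. Up to total variation $O(k^{-3})$, the data under either hypothesis are thus obtained by adding independent noise to $(t_i,v_{\varphi(i)})_{i\le k}$. The latter is a function of $(t,\bar v,\eta\varphi)$, so it suffices to treat this triple.

Under $Q$, the permutation $\eta\varphi$ is uniform given $(t,\bar v)$. Under $P_\varphi$, the law of the triple restricted to $E$ has density $k!\,(\mu*u_\varphi)$ with respect to $Q$. Given $(t,\bar v)$, this density has mean $\mathbb P(E\mid t,\bar v)$. By (F1), its conditional variance is

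$$J=\sum_{\lambda\ne(k)}\chi_\lambda(\varphi)^2\,\frac{a_\lambda}{f_\lambda}.$$

The Cauchy–Schwarz inequality gives, for every event $A$,

$$\mathrm{TV}(P_\varphi,Q)\le\tfrac12\sqrt{\mathbb EJ}+\mathbb P(E^c),\qquad P_\varphi(A)\le\sqrt{(1+\mathbb EJ)\,Q(A)}+\mathbb P(E^c).$$

By Lemma A.1, it remains to show that $J\le e^{C\Delta}-1+o(1)$ uniformly in $(t,\bar v)$.

*A bound on $\Psi$.* Let $z=\theta m/k$ with $1\le\theta\le\log^3k$. By (A), $z\le k^{-\epsilon/3}$, so

$$\sum_{\ell>\ell_0}\ell c_\ell^2z^\ell\le k^2z^{\ell_0}\le\frac1k,\qquad\Psi(z)\le2\ell_0\theta^{\ell_0}\Delta+o(1).\tag{3}$$

In particular, $\Psi(z)$ is at most a power of $\log k$, and hence is $o(m)$. Put $R=\lceil M\log^2k\rceil\asymp m\log^{5/2}k$. We split $J$ into three ranges of $j=k-\lambda_1$.

*The range $1\le j\le m$.* By Lemmas A.3(i) and A.4(i) and by (3), these terms sum to at most

$$e^{\Psi(2C_1m/k)}-1\le e^{C\Delta}-1+o(1).$$

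*The range $m<j\le R$.* Here Lemma A.3(i) gives $a_\lambda/f_\lambda\le2^{-m}(4C_1R/k)^j$. By Lemma A.4(i), these terms sum to at most $2^{-m}e^{\Psi(4C_1R/k)}=o(1)$.

*The range $j>R$.* By Lemma A.3(ii), we may assume that $\lambda$ has at most $M$ parts. Let $r$ be the number of parts exceeding $R$, and let $d=\sum_{a>r}\lambda_a$. Then $r\le M$ and $r\le1+j/R\le2j/R$. Hence, uniformly in $\lambda$,

$$r^2=o(j),\qquad Mr\log k=o(j).$$

Set $z=2eR/k$ and $\rho_a=\max\{\lambda_a/k,2z\}$ for $a\le r$. In Lemma A.3(ii), each of the first $r$ parts contributes

$$\lambda_a!\binom{\lambda_a+M-1}{M-1}\le ek\,(\lambda_a/e)^{\lambda_a}(k+1)^M .$$

Each of the other $d$ factors is at most $2R$. Using $k!\ge(k/e)^k$, we obtain

$$\frac{a_\lambda}{f_\lambda}\le e^{o(j)}\,z^d\prod_{a\le r}\rho_a^{\lambda_a}.\tag{4}$$

Let $\rho=1-j/(2k)$, which is at least $\max\{\lambda_1/k,1/2\}$. Since $2zr\le8ej/k$, for $\ell\ge2$ we have

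$$\sum_{a\le r}\rho_a^{\ell/2}\le\rho^{\ell/2-1}+r(2z)^{\ell/2}\le\rho^{\ell/2-1}\Big(1+\frac{8ej}{k}(4z)^{\ell/2-1}\Big)=:\gamma_\ell .$$

Also $\gamma_\ell\ge2^{-\ell/2}$. Because $\Delta$ is bounded, $c_2\le\sqrt\Delta\,k/m=o(k)$. Moreover, $\sum_\ell(\ell-2)c_\ell\ge(k-2c_2)/3$. Therefore

$$\log\prod_{\ell\ge2}\gamma_\ell^{2c_\ell}\le-\frac{j}{2k}\cdot\frac{k-2c_2}{3}+\frac{16ej}{k}\big(c_2+k\sqrt{4z}\big)=-\frac j6+o(j).$$

By (3), $\Psi(2z)=o(j)$. Lemma A.4(ii) and (4) now give

$$\chi_\lambda(\varphi)^2\,\frac{a_\lambda}{f_\lambda}\le e^{-j/6+o(j)}.$$

The number of partitions of $j$ is at most $e^{3\sqrt j}$, so this range contributes $o(1)$. This proves part (i).

**Proof of part (ii).** If $c_2=\dots=c_{\ell_0}=0$, then $S=0$ for each $\ell\le\ell_0$. Lemma A.6(i) and a union bound give the stated level. A single $k$-cycle is such a permutation and has $\Delta\to0$. By part (i), the same level holds under $Q$.

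Now suppose $\Delta\to\infty$. By the first bound in (3), the lengths above $\ell_0$ contribute $o(1)$ to $\Delta$. Passing to subsequences, we may assume that a fixed $\ell\le\ell_0$ satisfies

$$c_\ell\gg(k/m)^{\ell/2}\ge K^\ell .$$

Recall that $m\asymp s\bar\omega$ in the testing setting. By Lemma A.6(iii), with probability tending to one,

$$S\ge c\,c_\ell\bar\omega^\ell\gg(k\bar\omega/s)^{\ell/2}+K^\ell .$$

Lemma A.6(ii) gives $S^2/V_\ell\to\infty$ in probability, and Lemma A.6(i) then gives $U\to\infty$ in probability. Since $\alpha$ is arbitrary, $\mathrm{TV}(P_\varphi,Q)\to1$.

Finally, if $\Delta\not\to\infty$, then $\Delta$ is bounded along a subsequence. Contiguity along that subsequence rules out $\mathrm{TV}(P_\varphi,Q)\to1$. $\square$

## C Proofs of Corollary 4.2 and Theorem 4.3

*Proof of Corollary 4.2.* Adding independent Gaussian noise to the responses lowers the SNR and cannot increase total variation. After decreasing $\epsilon$ if necessary, it therefore suffices to prove both statements under (A).

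For $\varphi_0$ we have $\Delta=(m/k)^k\to0$, which gives (i). For $k/\ell$ cycles of length $\ell$,

$$\Delta=\frac1{\ell^2}\Big(\frac{\mathrm{SNR}\,\log k}{k^{2-4/\ell}}\Big)^{\ell/2}.$$

Theorem 4.1 and the triangle inequality give (ii). $\square$

*Proof of Theorem 4.3.* In the counting setting $0\le S\le c_\ell$, so Lemma A.6(i) gives the confidence bound. The three parts of that lemma also give

$$\big||T_\ell|-c_\ell\big|\le|T_\ell-S|+(c_\ell-S)=O_P\big((kL/s)^{\ell/2}\big).$$

This is the stated rate, because $L\asymp\sqrt{\log k}$.

For the converse, let $b=\lfloor\min\{k/(2\ell),(k/m)^{\ell/2}\}\rfloor$. Let $\varphi_1$ consist of $b$ cycles of length $\ell$ and one cycle of length $k-\ell b$. It has $\Delta\le1+o(1)$, so $P_{\varphi_1}$ is contiguous to $Q$.

Suppose an estimator $\hat c$ has error $o_P(b)$ uniformly. It keeps this property when the rows are first put in random order. The event $\{\hat c>b/2\}$ then has probability tending to zero under $P_{\varphi_0}$, hence under $Q$, and hence under $P_{\varphi_1}$. This is a contradiction, because $c_\ell=b$ under $\varphi_1$. $\square$
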